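# SEMI-INFINITE MULTIOBJECTIVE PROGRAMMING AND THE DIMENSION OF THE QUASI-EFFICIENT SET

Claude

*Autonomous unpublished manuscript*

Caristi, Ferrara and Ştefănescu proved that, at a weakly efficient solution of a smooth semi-infinite program in $\mathbb R^n$, generalized invexity and Slater's condition for every $n+1$ restrictions give Kuhn-Tucker conditions with at most $n$ restrictions. We replace both numbers by $n-d$, where $d\ge0$ is the local topological dimension of the set of quasi-efficient solutions. The data may be locally Lipschitz, provided that the index set is compact and the restriction function is continuous with upper semicontinuous Clarke derivatives. Neither number can be lowered in general, and for $C^1$ data with linearly independent active gradients, $n-d$ is exactly the least number of restrictions needed. Hausdorff dimension may be used for Clarke regular restrictions, but not for all Lipschitz ones. Proper efficiency and duality are also treated.

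*AMS 2020 Subject Classification:* 90C34, 90C29, 90C46, 54F45.

*Key words:* multiobjective programming, invexity, efficiency, topological dimension.

## INTRODUCTION

A semi-infinite program has infinitely many restrictions, but its optimality conditions use only a few of them. Their number is the size of the index sets to be examined in looking for a solution. It is classically bounded by Carathéodory's theorem; see [13].

For multiobjective programs in $\mathbb R^n$, Caristi, Ferrara and Ştefănescu [6, Theorem 5] obtained Kuhn-Tucker conditions with at most $n$ restrictions. They assume that any $n+1$ restrictions have a Slater point and that the active ones have a generalized $(\Phi,\rho)^w$-invexity property. Later work allows nonsmooth data and other qualifications [4, 11, 16, 21]. For finitely many smooth restrictions, weakest constraint qualifications were found in [12, 19]. Approximate Carathéodory theorems [1, 20] give shorter combinations, but with an error.

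A link between such counts and dimension is familiar in special cases. In linear programming, an optimal face of dimension $d$ is certified by $n-d$ restrictions. The points where a convex or semiconvex function has a subdifferential of dimension at least $k$ form a set of dimension at most $n-k$ [2, 3]. For nondegenerate scalar programs, the nearly critical points form the identifiable set studied in [9].

We show that this link persists without convexity, smoothness or nondegeneracy. To each weakly efficient solution $a$ we attach an integer $d(a)\ge0$, at least as large as the local dimension of the weakly efficient set. We prove that the Slater and invexity assumptions are needed only for $n-d(a)$ restrictions at a time, and that the exact Kuhn-Tucker conditions then hold with at most $n-d(a)$ restrictions (Theorem 3). This contains Theorem 5 of [6], and it applies at some points where every qualification on the restrictions alone fails.

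The case $d(a)=0$ is elementary, and the case of regular restrictions uses a covering argument of the kind found in [2, 18]. For general Lipschitz restrictions we show that the corresponding bound with Hausdorff dimension is false, and our proof is topological. We are not aware of an earlier multiplier rule of this type.

We study the problem

$$(VP):\quad \min\{f(x)\mid x\in X_0,\ g(x,y)\le0\ \ \forall y\in Y\},$$

with $X_0\subset\mathbb R^n$ open and $Y$ a nonempty compact metric space. Throughout, $f=(f_1,\dots,f_p)$ and all $g(\cdot,y)$ are locally Lipschitz, and $g$ is continuous on $X_0\times Y$.

We write $\partial h(x)$ for Clarke's subdifferential and $h^\circ(x;\eta)=\max_{\xi\in\partial h(x)}\langle\xi,\eta\rangle$. For $g$, both refer to the variable $x$. We also assume throughout that

$$(x,y)\mapsto g^\circ(x,y;\eta)\ \text{ is upper semicontinuous for each }\eta\in\mathbb R^n.\tag{1}$$

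This holds if $Y$ is finite, or if $\nabla_xg$ is continuous as in [6]. Recall from [7] that $h^\circ(\cdot\,;\eta)$ is upper semicontinuous, that $\partial(h_1+h_2)\subset\partial h_1+\partial h_2$, and that, on segments in the domain,

$$h(x')-h(x)\le\sup_{u\in[x,x']}h^\circ(u;x'-x).\tag{2}$$

The function $h$ is *regular* if $h^\circ$ equals its one-sided directional derivative. Convex functions and $C^1$ functions are regular.

Let $X$ be the feasible set, $J(x)=\{y\in Y\mid g(x,y)=0\}$, and $B(x,r)$ the open Euclidean ball.

*Definition* 1. A point $a\in X$ is *weakly efficient* if no $x\in X$ has $f_i(x)<f_i(a)$ for all $i$. It is *properly efficient*, with constant $K>0$, if whenever $x\in X$ and $f_i(x)<f_i(a)$, some $j$ satisfies $f_i(a)-f_i(x)\le K(f_j(x)-f_j(a))$.

*Definition* 2. A *Fritz John relation with $k\ge0$ restrictions* at $a$ is an inclusion

$$0\in\sum_{i=1}^p\lambda_i\partial f_i(a)+\sum_{j=1}^k\mu_j\partial g(a,y^j),\tag{3}$$

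where $y^j\in J(a)$, $\lambda\in\mathbb R^p_+$, $\mu\in\mathbb R^k_+$ and $(\lambda,\mu)\ne0$. It is a *Kuhn-Tucker relation* if $\lambda\ne0$. We denote by $\kappa(a)$ the least $k$ in a Fritz John relation at $a$, with $\kappa(a)=\infty$ if there is none.

## $(\Phi,\rho)^w$-INVEXITY AND LOCAL DIMENSION

We use the invexity notions of [6], with subgradients in place of gradients (compare [4]). Let $\rho:X_0\times X_0\to\mathbb R$ and $\Phi:X_0\times X_0\times\mathbb R^{n+1}\to\mathbb R$, with

$$\Phi(x,a,(0,r))\ge0\quad\text{for }r\ge0.\tag{4}$$

Each $\Phi(x,a,\cdot)$ is required to be *strictly quasi-convex*: it is quasi-convex, and it is negative on the open segment joining a point where it is negative to a point where it is nonpositive.

*Definition* 3. A locally Lipschitz $h$ is *$(\Phi,\rho)^w$-semistrict quasi invex* at $a$ with respect to $Z\subset X_0$ if, for $x\in Z$,

$$h(x)<h(a)\ \Longrightarrow\ \Phi(x,a,(\xi,\rho(x,a)))<0\quad\text{for all }\xi\in\partial h(a).$$

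It is *$(\Phi,\rho)^w$-quasi invex* if the implication holds with $\le$ on both sides.

*Definition* 4. Condition $(S_m)$ holds at $a\in X$ if, for any $y^1,\dots,y^k\in J(a)$ with $1\le k\le m$, there are $x\in X_0$, $\Phi$ and $\rho_1,\dots,\rho_k\ge0$ such that, for every $j$, we have $g(x,y^j)<0$ and $g(\cdot,y^j)$ is $(\Phi,\rho_j)^w$-semistrict quasi invex at $a$ with respect to $\{x\}$.

The condition weakens as $m$ decreases, and $(S_0)$ is void. The assumptions of [6, Theorem 5] imply $(S_{n+1})$.

LEMMA 1. *Condition $(S_m)$ holds at $a$ if and only if $0\notin\operatorname{co}\bigcup_{y\in S}\partial g(a,y)$ for every $S\subset J(a)$ with at most $m$ elements.*

*Proof.* The direct implication is the argument of [6]. If $0$ were a convex combination of vectors $\xi_j\in\partial g(a,y^j)$, quasi-convexity would give $\Phi(x,a,(0,r))<0$ for some $r\ge0$, against (4).

Conversely, separation gives $\eta$ with $g^\circ(a,y;\eta)<0$ for $y\in S$. Take $x=a+t\eta$ with $t>0$ small, $\Phi(\cdot,\cdot,(\xi,r))=\langle\xi,\eta\rangle$ and $\rho_j=0$. □

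We write $\dim$ for covering dimension, with $\dim\emptyset=-1$, and $\dim_H$ for Hausdorff dimension. We need the following facts on separable metric spaces [14].

- Dimension does not increase on passing to a subset, and $\dim\le\dim_H$.
- A countable union of compact sets of dimension at most $r$ has dimension at most $r$.
- Every open cover of a compact space of dimension at most $r$ is refined by a finite closed cover in which each point lies in at most $r+1$ members.

The next notion is a local form of the approximate efficiency that goes back to Ekeland [10] and Loridan [17].

*Definition* 5. For $\varepsilon>0$, a point $b\in X$ is *$\varepsilon$-quasi-efficient* if it has a neighborhood in which no $x\in X$ satisfies

$$f_i(x)+\varepsilon\|x-b\|<f_i(b),\qquad i=1,\dots,p.\tag{5}$$

Let $Q_\varepsilon$ be the set of these points. For $a\in X$ put

$$d(a)=\min_{\varepsilon>0}\dim\big(Q_\varepsilon\cap B(a,\varepsilon)\big),\qquad d_H(a)=\inf_{\varepsilon>0}\dim_H\big(Q_\varepsilon\cap B(a,\varepsilon)\big).$$

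The set $E_w$ of weakly efficient solutions lies in every $Q_\varepsilon$. Hence, for $a\in E_w$,

$$0\le\min_{\varepsilon>0}\dim\big(E_w\cap B(a,\varepsilon)\big)\le d(a)\le d_H(a)\le n.\tag{6}$$

The number $d(a)$ can be large even at a unique solution. For a nonzero linear objective on a closed ball, it equals $n-1$ at the minimizer.

## NECESSARY CONDITIONS

We first bound the number of restrictions in the Fritz John conditions, with no qualification. Two lemmas prepare the proof.

LEMMA 2. *Let $a\in X$ and $\kappa(a)>m\ge0$. For $c>0$ put*

$$U=B(a,c),\qquad Y'=\{y\in Y\mid g(x,y)\ge0\text{ for some }x\in U\}.$$

*If $c$ is small enough, then for each $S\subset Y'$ with at most $m$ elements there is a unit vector $\eta$ such that*

$$f_i^\circ(x;\eta)\le-c,\quad g^\circ(x,y;\eta)\le-c\qquad(x\in U,\ 1\le i\le p,\ y\in S).\tag{7}$$

*Proof.* Otherwise there are $c_l\to0$ and corresponding sets $S_l$ for which no such $\eta$ exists. Along a subsequence, $S_l=\{y_l^1,\dots,y_l^k\}$ with a fixed $k\le m$, and $y_l^j\to y^j$. Continuity gives $g(a,y^j)\ge0$, so $y^j\in J(a)$.

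Since $\kappa(a)>k$, the compact convex hull of the sets $\partial f_i(a)$ and $\partial g(a,y^j)$ misses $0$. Some unit vector $\eta$ therefore makes all $f_i^\circ(a;\eta)$ and $g^\circ(a,y^j;\eta)$ negative. By upper semicontinuity, it satisfies (7) for $c_l$ and $S_l$ when $l$ is large, a contradiction. □

The second lemma is a known consequence of Alexandroff's homological dimension theory. We recall its derivation.

LEMMA 3. *Let $E\subset\mathbb R^N$ be compact, with $r=\dim E\ge0$. There are a compact polyhedron $P$ with $\dim P\le N-r$ and a continuous $\varphi:P\to\mathbb R^N$ such that the image of every continuous map uniformly close enough to $\varphi$ meets $E$.*

*Proof.* For a finite-dimensional compact metric space, covering dimension equals integral cohomological dimension [8, Section 1]. Thus $\check H^r(E,A;\mathbb Z)\ne0$ for some closed $A\subset E$. Duality for compact pairs [5, Theorem VI.8.3] gives

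$$H_{N-r}(\mathbb R^N\setminus A,\ \mathbb R^N\setminus E;\mathbb Z)\cong\check H^r(E,A;\mathbb Z)\ne0.$$

Glue the simplices of a relative cycle representing a nonzero class. This gives a compact polyhedral pair $(P,P_0)$ with $\dim P\le N-r$ and a map $\varphi:(P,P_0)\to(\mathbb R^N\setminus A,\mathbb R^N\setminus E)$ with $\varphi_*\ne0$.

If $\psi$ is close to $\varphi$, the linear homotopy between them consists of maps of these pairs, so $\psi_*=\varphi_*\ne0$. But $\psi_*$ would vanish if $\psi(P)$ missed $E$. □

THEOREM 1. *If $a\in X$ and $d(a)\ge0$, in particular if $a$ is weakly efficient, then*

$$\kappa(a)\le n-d(a).$$

*Proof.* Put $m=n-d(a)$ and suppose that $\kappa(a)>m$. Take $c$, $U$, $Y'$ from Lemma 2, with $c$ so small that $f$ is Lipschitz on $U$, and let $\varepsilon=c/2$. We prove that $\dim(Q_\varepsilon\cap U)\le n-m-1$, which contradicts the definition of $d(a)$.

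*Step* 1: *reduction to a compact set.* For rational $o$ and $r>0$ with $B(o,3r)\subset U$, let $E$ be the set of $b\in X$ such that $\|b-o\|\le r$ and no $x\in X\cap B(o,3r)$ satisfies (5). These countably many sets are compact and cover $Q_\varepsilon\cap U$. It is therefore enough to fix one of them and to reach a contradiction from $\dim E\ge n-m$. Such an $E$ is nonempty.

*Step* 2: *a hypersurface through $E$.* The function

$$\sigma(\eta)=\sup\{f_i^\circ(x;\eta)\mid x\in U,\ 1\le i\le p\}+\varepsilon\|\eta\|$$

is finite and sublinear. Let $L$ be a Lipschitz constant for it. Consider the convex sets

$$D=\{\eta\mid\|\eta\|\le1,\ \sigma(\eta)\le-\varepsilon\},\qquad D_y=\{\eta\in D\mid g^\circ(x,y;\eta)\le0\ \ \forall x\in U\}.$$

By (7), $D\ne\emptyset$ and any $m$ of the sets $D_y$, $y\in Y'$, have a common point.

Define the $L$-Lipschitz function $H(x)=\max_{b\in E}(-\sigma(x-b))$ on $\mathbb R^n$. By (2), we have $f_i(x)-f_i(b)+\varepsilon\|x-b\|\le\sigma(x-b)$ for $x,b\in U$. The definition of $E$ then gives

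$$x\in B(o,3r),\ H(x)>0\ \Longrightarrow\ x\notin X.\tag{8}$$

Since $H\ge0$ on $E$, it follows that $E$ lies in $\Sigma=\{H=0\}$. Sublinearity of $\sigma$ gives

$$H(x+t\eta)\ge H(x)+\varepsilon t\qquad(x\in\mathbb R^n,\ \eta\in D,\ t\ge0).\tag{9}$$

So for $x\in\mathbb R^n$ and $\eta\in D$ there is a unique number $\tau(x,\eta)$ with $x-\tau(x,\eta)\eta\in\Sigma$. It has the sign of $H(x)$, and $|\tau(x,\eta)|\le|H(x)|/\varepsilon$. The function $\tau$ is locally bounded and has closed graph, so it is continuous.

Fix $e\in D$. The orthogonal projection $\Sigma\to e^\perp$ is a homeomorphism, with inverse $z\mapsto z-\tau(z,e)e$. Thus $\dim E\le n-1$, which settles the case $m=0$.

For $m\ge1$, apply Lemma 3 in $e^\perp$. It gives a compact polyhedron $P$ with $\dim P\le m-1$ and a continuous $\varphi:P\to\Sigma$ that is not a uniform limit of continuous maps $P\to\Sigma\setminus E$. We shall construct such maps by lifting $\varphi$ off $\Sigma$ and returning along directions that keep a restriction violated.

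*Step* 3: *a continuous choice of directions.* Let $t>0$ satisfy $t(1+L/\varepsilon)<r$, and put $\varphi_t=\varphi+te$. By (9), $0<H(\varphi_t(w))\le Lt$ on $P$. By (8), $P$ is covered by the open sets

$$O_*=\{w\mid\|\varphi(w)-o\|>2r\},\qquad O_y=\{w\mid\varphi_t(w)\in U,\ g(\varphi_t(w),y)>0\}\quad(y\in Y').$$

Put $D_*=D$. Since $\dim P\le m-1$, there is a finite closed cover $(F_l)$ of $P$, with labels $s_l\in Y'\cup\{*\}$, such that $F_l\subset O_{s_l}$ and each point lies in at most $m$ of the $F_l$.

For $w\in P$ we can thus choose

$$\eta_w\in\bigcap\{D_{s_l}\mid w\in F_l\}.$$

Choose also an open neighborhood $N_w$ of $w$ that meets only those $F_l$ which contain $w$. Combine the vectors $\eta_w$ by a finite partition of unity subordinate to $(N_w)$. By convexity, the result is a continuous map $v:P\to D$ with $v(F_l)\subset D_{s_l}$ for every $l$.

*Step* 4: *return to the hypersurface.* Define the continuous map $\psi_t:P\to\Sigma$ by

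$$\psi_t(w)=\varphi_t(w)-\tau(\varphi_t(w),v(w))\,v(w).$$

Then $\|\psi_t(w)-\varphi(w)\|\le t(1+L/\varepsilon)<r$.

If $w\in O_*$, then $\|\psi_t(w)-o\|>r$, so $\psi_t(w)\notin E$. If $w\notin O_*$, then $w$ lies in some $F_l$ with label $y\in Y'$. Both $\psi_t(w)$ and $\varphi_t(w)$ belong to $U$, and $\varphi_t(w)-\psi_t(w)$ is a positive multiple of $v(w)\in D_y$. By (2),

$$g(\psi_t(w),y)\ge g(\varphi_t(w),y)>0,$$

so again $\psi_t(w)\notin E$.

Thus $\psi_t$ misses $E$ and tends uniformly to $\varphi$ as $t\to0$. This contradicts the choice of $\varphi$. □

For regular restrictions there is a metric version. By a *Lipschitz graph of dimension $s$* we mean the graph of a Lipschitz map from a subset of an $s$-dimensional subspace of $\mathbb R^n$ into its orthogonal complement.

THEOREM 2. *Suppose that every $g(\cdot,y)$ is regular, $a\in X$ and $d(a)\ge0$. For small $\varepsilon$, the set $Q_\varepsilon\cap B(a,\varepsilon)$ is covered by countably many Lipschitz graphs of dimension $n-\kappa(a)$. In particular, $\kappa(a)\le n-d_H(a)$.*

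*Proof.* By Theorem 1, $k=\kappa(a)\le n$, and we may assume $k\ge1$. Apply Lemma 2 with $m=k-1$, let $\varepsilon=c/2$, and fix $b\in Q_\varepsilon\cap U$. Put

$$A=\operatorname{co}\bigcup_i\partial f_i(b)+\overline{B(0,\varepsilon)},\qquad G=\bigcup_{y\in J(b)}\partial g(b,y),\qquad W=\operatorname{span}G,$$

and $C=\{\eta\mid\langle\xi,\eta\rangle<0\ \forall\xi\in A\}$. The set $G$ is compact by (1).

Let $T$ be the contingent cone of $X$ at $b$, that is, the set of limits of $(x_l-b)/t_l$ with $x_l\in X$ and $t_l\downarrow0$. Quasi-efficiency gives $T\cap C=\emptyset$. Regularity gives $g^\circ(b,y;\eta)\le0$ for $\eta\in T$ and $y\in J(b)$. Hence

$$T\cap(-T)\subset W^\perp\setminus(C\cup(-C)).\tag{10}$$

Next, we have

$$0\in\operatorname{co}(A\cup G),\qquad 0\notin\operatorname{co}(A\cup G')\ \text{ if }G'\subset G,\ |G'|\le k-1.\tag{11}$$

The second assertion follows from (7), because $J(b)\subset Y'$. If the first failed, some $\eta\in C$ would have $g^\circ(b,y;\eta)<0$ for all $y\in J(b)$. As $\eta\notin T$, there would be $t_l\downarrow0$ and $y_l\to y$ with $g(b+t_l\eta,y_l)>0\ge g(b,y_l)$. Then $y\in J(b)$, and (1), (2) would give $g^\circ(b,y;\eta)\ge0$, which is impossible.

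We claim that some $k$-dimensional subspace $V$ satisfies

$$V\cap T\cap(-T)=\{0\}.\tag{12}$$

If $\dim W\ge k$, take $V\subset W$ and use (10).

Suppose that $\dim W\le k-1$. Carathéodory's theorem for cones and the second part of (11) show that $-A$ misses the convex cone generated by $G$. The first part of (11) then forces $0\in\operatorname{co}G$.

A minimal $G'\subset G$ with $0\in\operatorname{co}G'$ is the vertex set of a simplex with $0$ in its relative interior. The cone it generates is a subspace of dimension $|G'|-1$, which is at least $k-1$ by (11). This subspace must be $W$, so $\dim W=k-1$ and $A\cap W=\emptyset$. Separation gives $\eta\in C\cap W^\perp$, and $V=W+\mathbb R\eta$ satisfies (12) by (10).

We finish with a standard decomposition (compare [18, Lemma 15.13]). By (12) and compactness, the unit vectors of $T$ lie in the interior of a finite, possibly empty, union $\Gamma$ of closed rational balls with $V\cap\Gamma\cap(-\Gamma)=\emptyset$. There is also an open rational ball $O\ni b$ such that $(x-b)/\|x-b\|\in\Gamma$ for all $x\in X\cap O$, $x\ne b$.

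Group the points $b$ into countably many classes according to $(\Gamma,O)$, and fix one such $V$ for each class. For distinct $b,b'$ in a class, the vector $(b-b')/\|b-b'\|$ lies in $\Gamma\cap(-\Gamma)$. This compact set has some distance $\gamma>0$ from $V$. The projection of $b-b'$ on $V^\perp$ therefore has norm at least $\gamma\|b-b'\|$, so the class is a Lipschitz graph of dimension $n-k$. □

We come to the main result.

THEOREM 3. *Let $a$ be a weakly efficient solution of $(VP)$, or any feasible point with $d(a)\ge0$. Put $m=n-d(a)$. If every $g(\cdot,y)$ is regular, one may instead put $m=n-\lceil d_H(a)\rceil$. If $(S_m)$ holds at $a$, then* (3) *holds with $\lambda\ne0$ and $k\le m$.*

*Proof.* Theorem 1 or Theorem 2 gives (3) with $k\le m$. If $\lambda=0$, then $\mu\ne0$ and $0\in\operatorname{co}\bigcup_j\partial g(a,y^j)$, contrary to Lemma 1. □

To apply the theorem, a lower estimate of the dimension is enough.

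COROLLARY 1. *Let $a\in E_w$. Condition $(S_m)$ at $a$ implies a Kuhn-Tucker relation with at most $m$ restrictions in each of the following cases:*

1. *$m=n$;*
2. *$m=n-1$, and $a$ lies in a connected subset of $E_w$ with more than one point;*
3. *$m=n-p+1$, the restrictions are regular, and $\dim_Hf(E_w\cap B(a,\varepsilon))\ge p-1$ for all $\varepsilon>0$.*

*Proof.* Use (6) and Theorem 3. In the second case $d(a)\ge1$, because a connected metric space with more than one point has no nonempty open subset of dimension zero. In the third case $d_H(a)\ge p-1$, because locally Lipschitz maps do not raise Hausdorff dimension. □

For proper efficiency we use the familiar modified objectives $f_i^\theta=f_i+\theta\sum_lf_l$, $\theta>0$ (see [15]). Let $d^\theta(a)$ be the number $d(a)$ computed for $f^\theta$, and put $d^+(a)=\max_{\theta>0}d^\theta(a)$.

THEOREM 4. *Every properly efficient solution $a$ has $d^+(a)\ge0$. If $a\in X$, $d^+(a)\ge0$, and $(S_m)$ holds at $a$ for $m=n-d^+(a)$, then* (3) *holds with all $\lambda_i>0$ and $k\le m$.*

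*Proof.* Let $a$ be properly efficient with constant $K$, and let $0<\theta<1/(pK)$. For $x\in X$ put $\delta_i=f_i(x)-f_i(a)$ and $M=\max_i\delta_i$. Definition 1 gives $M\ge0$ and $\delta_i\ge-KM$ for all $i$. Thus

$$\max_i\big(f_i^\theta(x)-f_i^\theta(a)\big)\ge M(1-\theta pK)\ge0.$$

So $a$ is weakly efficient for $f^\theta$, and $d^\theta(a)\ge0$.

For the second assertion, apply Theorem 3 to an $f^\theta$ with $d^\theta(a)=d^+(a)$, obtaining objective multipliers $\lambda'\ne0$. The sum rule and the convexity of the sets $\partial f_i(a)$ give (3) with $\lambda_i=\lambda_i'+\theta\sum_l\lambda_l'>0$. □

*Remark* 1. In [6] the objectives are differentiable but need not be locally Lipschitz. This case is covered by linearization. If $a$ is weakly efficient for a differentiable $f$, then for every $\varepsilon$ it is $\varepsilon$-quasi-efficient for the objectives $x\mapsto\langle\nabla f_i(a),x\rangle$. The same holds for $f^\theta$. Theorems 3 and 4, applied to the linearized objectives, thus contain the conclusions of [6, Theorems 5 and 6] under the qualification of [6, Theorem 5]. In particular, Slater's condition there is needed for only $n$ indices at a time.

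## SHARPNESS OF THE CONDITIONS

At smooth nondegenerate solutions, our bound is an identity. In the scalar finite case, the set $Z$ below corresponds to the identifiable sets of [9].

THEOREM 5. *Suppose that $f$ is $C^1$, $\nabla_xg$ is continuous, $a\in X$ and $d(a)\ge0$. If $J(a)=\{y^1,\dots,y^l\}$ and the gradients $\nabla_xg(a,y^j)$ are linearly independent, then*

$$\kappa(a)=n-d(a)=n-d_H(a),$$

*and this is the least number of restrictions in a Kuhn-Tucker relation at $a$.*

*Proof.* By independence, every Fritz John relation has $\lambda\ne0$. Take one with $k=\kappa(a)$ restrictions, say $y^1,\dots,y^k$, and $\sum_i\lambda_i=1$. By Theorem 2, it suffices to prove that $d(a)\ge n-k$.

Choose disjoint closed neighborhoods $Y_j$ of $y^j$, and let $h_j(x)=\max_{y\in Y_j}g(x,y)$. Near $a$, the set $X$ is given by $h_1,\dots,h_l\le0$. The maximizers in $Y_j$ tend to $y^j$ as $x\to a$. Hence the mean value theorem gives

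$$h_j(x)-h_j(x')=\langle\nabla_xg(a,y^j),x-x'\rangle+o(\|x-x'\|)\qquad(x,x'\to a).$$

Complete $(h_1,\dots,h_l)$ by $n-l$ linear forms to a map with invertible strict derivative at $a$. By the inverse function theorem, this map is a local homeomorphism. Therefore $Z=\{x\in X\mid h_1(x)=\dots=h_k(x)=0\}$ has dimension $n-k$ in every small ball about $a$.

The function $\Lambda=\sum_i\lambda_if_i+\sum_{j\le k}\mu_jh_j$ has strict derivative zero at $a$. Given $\varepsilon>0$, all $b\in Z$ and $x\in X$ in a small enough ball about $a$ satisfy

$$\sum_i\lambda_i\big(f_i(x)-f_i(b)\big)\ge\Lambda(x)-\Lambda(b)\ge-\varepsilon\|x-b\|.$$

This excludes (5), so these points $b$ lie in $Q_\varepsilon$. Thus $d(a)\ge n-k$. □

*Example* 1. Neither number in Theorem 3 can be lowered. Fix $0\le d\le n-1$, put $m=n-d$, and let $X_0=\mathbb R^n$, $Y=\{1,\dots,m\}$, $a=0$.

For $g(x,j)=-x_j$ and $f_i(x)=x_1+\dots+x_m$, every condition $(S_l)$ holds, and a Kuhn-Tucker relation needs all $m$ restrictions. By Theorem 5, $d(0)=d$.

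Next, let $u_j$ be the $j$-th coordinate vector for $j<m$, and let $u_m=-\sum_{j<m}u_j$. Put

$$g(x,j)=\langle u_j,x\rangle+x_m^2,\qquad f_i(x)=x_m.$$

Then $X=E_w=\{x\mid x_1=\dots=x_m=0\}$, so $d(0)=d$. Condition $(S_{m-1})$ holds by Lemma 1. Yet no Kuhn-Tucker relation exists, since $\nabla f_i$ is not in the span of the $u_j$.

*Example* 2. Consider the classical cusp given by $-x_2\le0$ and $x_2-x_1^3\le0$. For $f=(x_1,x_1)$, the origin is weakly efficient and has no Kuhn-Tucker relation. So no qualification on the restrictions alone holds there, not even the weakest one of [12].

Nevertheless $(S_1)$ holds, and Theorem 3 applies to every $f$ with $d(0)\ge1$. An instance is $f=(x_2+x_1,\ x_2-x_1)$, for which all points $(s,0)$, $s\ge0$, are weakly efficient.

Finally, regularity cannot be dropped from Theorem 2 or from the second choice of $m$ in Theorem 3.

THEOREM 6. *Let $n\ge2$ and $0<\alpha<1$. There is a problem with one linear objective and finitely many Lipschitz restrictions, having a minimizer $a$ at which $(S_{n-1})$ holds and*

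$$\kappa(a)=n,\qquad d_H(a)\ge\alpha(n-1).$$

*Proof.* Let $N=n-1$, and choose an integer $q$ with $q(1-\alpha)>n$. For an integer $\nu\ge2$ put

$$M=\lceil\nu^\alpha\rceil,\qquad R=Nq^NM,\qquad\beta=\frac{\log R}{\log\nu}.$$

Since $\beta\to\alpha$ as $\nu\to\infty$, we can fix $\nu$ with $q\beta+n<q$. Then $M\le R<\nu$.

For an integer $2\le s<\nu$, let $F_s$ be the set of numbers $\sum_{i\ge1}b_i\nu^{-i}$ with digits $b_i\in\{0,\dots,s-1\}$. Its Cartesian power $F_s^l$ is a self-similar Cantor set of Hausdorff dimension $l\log s/\log\nu$ [18, Chapter 4]. The set $A=\mathbb Z+F_R$ is closed, and $\nu A\subset A$.

Define linear forms on $\mathbb R^N$ by

$$\pi_j(z)=\sum_{i=1}^Nj^{\,i-1}z_i,\qquad j=1,\dots,q.$$

Any $N$ of them are independent, by Vandermonde's determinant. Adding digits shows that $\pi_j(F_M^N)\subset F_R$.

The set $A^q\times\mathbb R^N\times(0,\infty)$ has Hausdorff dimension $q\beta+n<q$. Its image under the locally Lipschitz map $(u,z,t)\mapsto((u_j-\pi_j(z))/t)_{j\le q}$ therefore omits some $\gamma\in\mathbb R^q$. Consequently

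$$\omega(z,t)=\max_j\operatorname{dist}(\pi_j(z)+\gamma_jt,\ A)$$

is positive for $t>0$.

The function $\omega$ is continuous and $\mathbb Z^N$-periodic in $z$. So there is $\delta>0$ such that $\omega(z,t)\ge2\delta t$ for all $z$ and $1\le t\le\nu$. Since $\nu A\subset A$, we have $\omega(\nu z,\nu t)\le\nu\,\omega(z,t)$. This extends the lower bound to all $0<t\le\nu$.

On $X_0=\mathbb R^N\times(-1,1)$, with $Y=\{1,\dots,q\}$, put

$$f(z,t)=-t,\qquad g((z,t),j)=\operatorname{dist}(\pi_j(z)+\gamma_jt,\ A)-\delta t.$$

All restrictions are violated when $t<0$, and at least one is violated when $t>0$. Thus every feasible point is a minimizer. Moreover, $X$ contains $F_M^N\times\{0\}$, which contains a scaled copy of itself in every neighborhood of $a=0$. Hence $d_H(0)\ge\alpha N$.

Given at most $N$ indices $j$, solve $\pi_j(\zeta)=-\gamma_j$ for these indices and put $\eta=(\zeta,1)$. Then $f^\circ(0;\eta)=-1$ and $g^\circ(0,j;\eta)=-\delta$ for each of them. This gives $(S_{n-1})$ by Lemma 1, and it gives $\kappa(0)\ge n$. Equality follows from Theorem 1. □

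## DUALITY

The smaller number of restrictions passes to the Mond-Weir dual. For $m\ge0$, consider

$$(MWD^m):\quad\max\Big\{f(u)\ \Big|\ u\in X_0,\ k\le m,\ y^1,\dots,y^k\in J(u),\ \lambda\in\mathbb R^p_+,\ \mu\in\mathbb R^k_+,$$
$$\sum_i\lambda_i=1,\quad0\in\sum_i\lambda_i\partial f_i(u)+\sum_j\mu_j\partial g(u,y^j)\Big\}.$$

For $C^1$ data and $m=n$, this is the first dual of [6].

THEOREM 7. *Let $a$ and $m$ satisfy the assumptions of Theorem* 3, *including $(S_m)$. Suppose that there are one $\Phi$ and nonnegative $\rho_i,\rho_y$ such that, at every $u\in X_0$ and with respect to $X$, each $f_i$ is $(\Phi,\rho_i)^w$-semistrict quasi invex and each $g(\cdot,y)$, $y\in J(u)$, is $(\Phi,\rho_y)^w$-quasi invex. Then $a$, with suitable indices and multipliers, is a weakly efficient solution of $(MWD^m)$.*

*If at $u=a$ these properties hold with respect to $X_0$, then $a$ is also weakly efficient for a subproblem of $(VP)$ that retains at most $m$ restrictions.*

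*Proof.* After normalization, Theorem 3 makes $a$ dual feasible. The rest is the weak duality argument of [6, Theorem 7].

Take a dual feasible point $u$, with $\sum_i\lambda_i\xi_i+\sum_j\mu_j\zeta_j=0$, where $\xi_i\in\partial f_i(u)$ and $\zeta_j\in\partial g(u,y^j)$. Suppose that the invexity implications apply to a point $x$ with $f_i(x)<f_i(u)$ for all $i$ and $g(x,y^j)\le0$ for all $j$.

Then $\Phi(x,u,\cdot)$ is negative at each $(\xi_i,\rho_i(x,u))$ and nonpositive at each $(\zeta_j,\rho_{y^j}(x,u))$. By strict quasi-convexity, it is negative at their convex combination with weights proportional to $(\lambda,\mu)$. That combination is $(0,r)$ with $r\ge0$, contradicting (4).

Taking $x=a$ proves the first assertion. Taking $u=a$, with its $k\le m$ indices, proves the second. □

## REFERENCES

[1] K. Adiprasito, I. Bárány, N.H. Mustafa and T. Terpai, *Theorems of Carathéodory, Helly, and Tverberg without dimension.* arXiv:1806.08725.

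[2] G. Alberti, L. Ambrosio and P. Cannarsa, *On the singularities of convex functions.* Manuscripta Math. **76** (1992), 421–435.

[3] R.D. Anderson and V.L. Klee, *Convex functions and upper semi-continuous collections.* Duke Math. J. **19** (1952), 349–357.

[4] D. Barilla, G. Caristi and A. Puglisi, *Optimality conditions for nondifferentiable multiobjective semi-infinite programming problems.* Abstr. Appl. Anal. (2016).

[5] G.E. Bredon, *Topology and Geometry.* Springer, 1993.

[6] G. Caristi, M. Ferrara and A. Ştefănescu, *Semi-infinite multiobjective programming with generalized invexity.* Math. Reports **12(62)** (2010), 217–233.

[7] F.H. Clarke, *Optimization and Nonsmooth Analysis.* Wiley, 1983.

[8] A.N. Dranishnikov, *Cohomological dimension theory of compact metric spaces.* arXiv:math/0501523.

[9] D. Drusvyatskiy and A.S. Lewis, *Optimality, identifiability, and sensitivity.* Math. Program. **147** (2014), 467–498.

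[10] I. Ekeland, *On the variational principle.* J. Math. Anal. Appl. **47** (1974), 324–353.

[11] M.A. Goberna and N. Kanzi, *Optimality conditions in convex multiobjective SIP.* Math. Program. **164** (2017), 167–191.

[12] G. Haeser and A. Ramos, *Constraint qualifications for Karush-Kuhn-Tucker conditions in multiobjective optimization.* J. Optim. Theory Appl. **187** (2020), 469–487.

[13] R. Hettich and K.O. Kortanek, *Semi-infinite programming: theory, methods, and applications.* SIAM Review **35** (1993), 380–429.

[14] W. Hurewicz and H. Wallman, *Dimension Theory.* Princeton Univ. Press, 1941.

[15] I. Kaliszewski, *A modified weighted Tchebycheff metric for multiple objective programming.* Comput. Oper. Res. **14** (1987), 315–323.

[16] N. Kanzi, *On strong KKT optimality conditions for multiobjective semi-infinite programming problems with Lipschitzian data.* Optim. Lett. **9** (2015), 1121–1129.

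[17] P. Loridan, *ε-solutions in vector minimization problems.* J. Optim. Theory Appl. **43** (1984), 265–276.

[18] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge Univ. Press, 1995.

[19] O. Stein and M. Volk, *Generalized polarity and weakest constraint qualifications in multiobjective optimization.* J. Optim. Theory Appl. (2023), doi:10.1007/s10957-023-02256-7.

[20] R. Tinarrage, *Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement.* arXiv:2606.25854.

[21] L.T. Tung, *Strong Karush-Kuhn-Tucker optimality conditions for multiobjective semi-infinite programming via tangential subdifferential.* RAIRO Oper. Res. **52** (2018), 1019–1041.
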